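# Overestimating the Sparsity in IRLS: A Threshold and Examples of False Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iteratively reweighted least squares (IRLS) is a standard method for sparse recovery. The versions of Daubechies, DeVore, Fornasier and Güntürk (DDFG) and of Aravkin, Burke and He (ABH) update a smoothing parameter using an estimate $K$ of the sparsity, and their guarantees require the null space property of order $K$. In practice $K$ is overestimated. ABH recommend half the ambient dimension, an order for which the null space property cannot hold.

We ask whether overestimating $K$ is safe. Suppose that the solution is $k$-sparse with $2\le k\le s$, and that the null space property of order $s$ holds with constant $\gamma$. We construct examples in which, from an open set of starting points, the smoothing parameter decreases to zero and the iterates converge linearly to a vector that is not an $\ell_1$ minimizer. For the DDFG algorithm such examples exist if and only if $K+k\ge s(1+1/\gamma)$. For the ABH algorithm we obtain the same threshold to within one. The failure also occurs with the recommended parameters, from the least-squares start, for a 3-sparse solution and arbitrarily small $\gamma$. In contrast, it never occurs for generic values of the nonzero entries.

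## I. Introduction

Sparse recovery seeks a vector $x^*\in\mathbb R^N$ with few nonzero entries from the data $y=\Phi x^*$, where $\Phi\in\mathbb R^{\ell\times N}$ and $\ell<N$. A vector is *$k$-sparse* if it has at most $k$ nonzero entries. The usual convex approach is basis pursuit,
$$\min_{x\in\Phi^{-1}(y)}\|x\|_1. \tag{BP}$$
Under the null space property (NSP) of order $s$, every $s$-sparse $x^*$ is the unique solution of (BP) [4], [5].

IRLS solves (BP) through a sequence of weighted least-squares problems, regularized by a smoothing parameter $\epsilon_n$. Daubechies, DeVore, Fornasier and Güntürk [5] tie $\epsilon_n$ to the $(K+1)$st largest entry of the current iterate. Aravkin, Burke and He [1] showed that this rule can *stall*: $\epsilon_n$ stays bounded away from zero, and the limit is not sparse. They repaired this by using a multiple of the sum of all but the $K$ largest entries. For a closely related method, global linear rates were proved in [11] and [13], and extended to the nuclear norm in [10].

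The recovery theorems in [1], [5], [11], [13] assume the NSP of the same order $K$ that appears in the update. Under this assumption, $\epsilon_n\to0$ certifies success [5, Theorem 5.3], [1, Theorem III.5]. But the sparsity is rarely known. Experiments in [1] and [13] indicate that overestimating it does little harm, and a similar remark is made in [11]. Indeed, [1] recommends $K=N/2$, while observing that the NSP of order $K$ forces $K<N/2$. This raises a question. *If $K$ is too large, can IRLS show every sign of success and still converge to the wrong vector?*

We show that it can. Say that a run *converges falsely* if $0<\epsilon_n\to0$ and the iterates converge to a point that does not solve (BP). Let $\Phi$ have the NSP of order $s$ for $\gamma$, let $x^*$ be $k$-sparse with $k\le s$, and put
$$L:=\lceil s(1+1/\gamma)\rceil. \tag{I.1}$$
False convergence is impossible if $K+k<L$, if $k=1$, or if the nonzero entries of $x^*$ are generic. Our main result is a converse. For $k\ge2$, there are examples of false convergence from an open set of starting points whenever $K+k\ge L$ for the algorithm of [5], and whenever $K+k\ge L+1$ for that of [1]. For instance, if $k=s$ and $\gamma=s/(s+1)$, it suffices to overestimate the sparsity by one and by two, respectively. With $K=N/2$, both methods can fail from the least-squares start, with a limit whose $\ell_1$ norm exceeds the minimum by an arbitrarily large factor.

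The earlier failures known to us are of other kinds. In [1] the smoothing parameter does not tend to zero. Straszak and Vishnoi [14] show that *unsmoothed* IRLS can fail when an entry becomes exactly zero, and they conjecture that the bad starting points form a null set. Krämer [8] shows that fast decay of the smoothing can be harmful for the nonconvex log-determinant objective. For fixed positive smoothing, IRLS solves the smoothed $\ell_1$ problem [2]. To our knowledge, ours are the first examples of false convergence for the adaptive rules of [1], [5], [11]. They are driven by the smoothing rule itself, which sustains an oscillation in the Lagrange multipliers.

Section II states the algorithms. Section III gives conditions under which overestimating $K$ is harmless. Section IV constructs the examples, and Section V describes a simple safeguard.

## II. The Two IRLS Algorithms

Let $r_i(x)$ be the $i$th largest of $|x_1|,\dots,|x_N|$, and let $\sigma_K(x):=\sum_{i>K}r_i(x)$. For positive weights $w$, write $\|x\|_w^2:=\sum_iw_ix_i^2$. Both algorithms start from some $x^0\in\mathbb R^N$ and $\epsilon_0=1$, and iterate
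$$w_i^n:=\big((x_i^n)^2+\epsilon_n^2\big)^{-1/2},\qquad x^{n+1}:=\operatorname*{argmin}_{x\in\Phi^{-1}(y)}\|x\|_{w^n}^2, \tag{II.1}$$
$$\epsilon_{n+1}:=\min\{\epsilon_n,\phi(x^{n+1})\},\qquad 
\phi(x):=\begin{cases}r_{K+1}(x)/N&\text{(DDFG-IRLS)},\\ c\,\sigma_K(x)/N&\text{(ABH-IRLS)}.\end{cases} \tag{II.2}$$
Here $c>0$. In [1], $c=\eta(1-\gamma)$ with $\eta\in(0,1)$, and the recommended choice is $(K,c)=(N/2,\,0.09)$. We call $x^0=0$ the *least-squares start*, since $x^1$ is then the feasible point of least Euclidean norm.

A run *terminates* if some $\epsilon_n$ is zero, in which case $x^n$ is $K$-sparse. It *stalls* if $\inf_n\epsilon_n>0$.

We shall use the multipliers $u_i^n:=w_i^nx_i^{n+1}$. By their definition and the optimality condition for (II.1),
$$u^n\in\operatorname{rge}(\Phi^\top),\qquad |x_i^{n+1}|=|u_i^n|\sqrt{(x_i^n)^2+\epsilon_n^2}. \tag{II.3}$$
In particular, $\langle u^n,\cdot\rangle$ is constant on $\Phi^{-1}(y)$.

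## III. Convergence

**Assumption III.1.** The matrix $\Phi$ satisfies the NSP of order $s$ for $\gamma\in(0,1)$:
$$\|h_S\|_1\le\gamma\|h_{S^c}\|_1\qquad\text{for all }h\in\operatorname{Null}(\Phi)\text{ and }|S|\le s.$$
Moreover, $y=\Phi x^*$, where $x^*$ is $k$-sparse with support $T$, and $k\le\min\{s,K\}$.

Set $J(x,\epsilon):=\sum_i\sqrt{x_i^2+\epsilon^2}$. For $\epsilon>0$, let $x^\epsilon$ be the unique minimizer of $J(\cdot,\epsilon)$ on $\Phi^{-1}(y)$. The next two lemmas come from [1] and [5]. We recall the proofs to show that the NSP of order $K$ is not needed.

**Lemma III.2 (Descent).** Let $\{x^n\}$ be generated by (II.1) with any positive non-increasing sequence $\{\epsilon_n\}$. Then $\{J(x^n,\epsilon_n)\}_{n\ge1}$ is non-increasing, $\{x^n\}$ is bounded, and $x^{n+1}-x^n\to0$. If $\epsilon_n\to\epsilon>0$, then $x^n\to x^\epsilon$.

*Proof.* For $n\ge1$, concavity of the square root and optimality of $x^{n+1}$ give
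$$J(x^{n+1},\epsilon_{n+1})-J(x^n,\epsilon_n)\le\tfrac12\big(\|x^{n+1}\|_{w^n}^2-\|x^n\|_{w^n}^2\big)=-\tfrac12\|x^{n+1}-x^n\|_{w^n}^2.$$
Since $w_i^n\ge1/J(x^1,\epsilon_1)$, the first three claims follow. If $\epsilon>0$, then (II.3) shows that every cluster point $\bar x$ satisfies $\nabla_xJ(\bar x,\epsilon)\in\operatorname{rge}(\Phi^\top)$. Hence $\bar x=x^\epsilon$. ∎

**Lemma III.3 (No stalling).** Under Assumption III.1, ABH-IRLS with $c<1-\gamma$ does not stall.

*Proof.* If $\epsilon_n\to\epsilon>0$, then the NSP and the inequality $J(x^\epsilon,\epsilon)\le J(x^*,\epsilon)$ give
$$(1-\gamma)\|x^\epsilon_{T^c}\|_1\le\|x^\epsilon\|_1-\|x^*\|_1\le N\epsilon\le c\,\sigma_K(x^\epsilon)\le c\|x^\epsilon_{T^c}\|_1 .$$
This forces $x^\epsilon_{T^c}=0$ and then $\epsilon=0$, a contradiction. ∎

Let $\Phi_S$ be the submatrix of columns indexed by $S$. Call $x^*$ *generic* if, for every index set $S$,
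$$\Phi x^*\in\operatorname{rge}(\Phi_S)\ \Longrightarrow\ \operatorname{rge}(\Phi_T)\subset\operatorname{rge}(\Phi_S).$$
Every 1-sparse vector is generic. For each $\Phi$ and $T$, the non-generic vectors with support $T$ lie in finitely many proper subspaces of $\mathbb R^T$.

**Theorem III.4 (When overestimation is harmless).** Let Assumption III.1 hold, and consider a run of either algorithm that does not stall. The run converges to $x^*$, or terminates there, in each of the following cases.

1. $K+k<L$.
2. The vector $x^*$ is generic and the run does not terminate.
3. The vector $x^*$ is generic, any $\ell$ columns of $\Phi$ are linearly independent, and $K\le N/2$.

*Proof.* Part (1): Let $h\ne0$ be a null vector with $m$ nonzero entries. The NSP gives $m>s$. The $s$ largest entries carry a fraction of $\|h\|_1$ that is at least $s/m$ and at most $\gamma/(1+\gamma)$. Hence $m\ge L$. As in [6], it follows that $x^*$ is the only $K$-sparse feasible point, which settles the case of termination.

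Otherwise $\liminf\phi(x^n)=0$, so $x^*$ is a cluster point. Then $J(x^n,\epsilon_n)\downarrow\|x^*\|_1$. Every cluster point therefore solves (BP) and equals $x^*$.

Part (2): Suppose that $x^n\to\bar x$ along a subsequence $\mathcal N$, and let $S$ be the support of $\bar x$. By Lemma III.2, $x^{n+1}$ and $x^{n+2}$ also tend to $\bar x$ along $\mathcal N$. Thus both $u_S^n$ and $u_S^{n+1}$ tend to $\operatorname{sign}(\bar x_S)$ along $\mathcal N$. By genericity, $\Phi_T=\Phi_SB_S$ for a matrix $B_S$ depending only on $S$. So both $u_T^n$ and $u_T^{n+1}$ tend to $B_S^\top\operatorname{sign}(\bar x_S)$ along $\mathcal N$.

Every subsequence contains such an $\mathcal N$. Hence $\{u_T^n\}$ is bounded, has finitely many cluster points, and has increments tending to zero. It therefore converges.

If $\lim|u_i^n|>1$ for some $i\in T$, then by (II.3) $|x_i^n|$ is eventually positive and grows geometrically, which is impossible. (This repulsion argument is classical for Weiszfeld's method [9].) Consequently, every cluster point $\bar x$ satisfies
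$$\|\bar x\|_1=\lim_{\mathcal N}\langle u^n,\bar x\rangle=\lim_{\mathcal N}\langle u^n,x^*\rangle\le\|x^*\|_1,$$
and so $\bar x=x^*$.

Part (3): By Part (2), we may assume that the run terminates at a point $x^{n+1}$ whose support $S$ has $|S|\le K$. If $K<\ell$, genericity and independence give $T\subset S$, and then $x^{n+1}=x^*$. If $K\ge\ell$, then $u^n\in\operatorname{rge}(\Phi^\top)$ has at least $N-K\ge\ell$ zero entries. Hence $u^n=0$, so $y=0$ and $x^{n+1}=0=x^*$. ∎

The genericity and independence hypotheses in Part (3) hold almost surely when $(\Phi,x_T^*)$ has a density. For such data, Lemma III.3 extends the recovery guarantee of [1] to every $K$ between $k$ and $N/2$, using only the NSP of order $k$.

Without the independence hypothesis, premature termination is easy to produce. In the separable example of [1, Section IV], $N=k(2k+1)$, and $x^1\ne x^*$ has at most $2k+1$ nonzero entries. For $k\ge2$ and $K=\lfloor N/2\rfloor$, both methods stop there. That failure depends on exact zeros. The one we construct next does not.

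## IV. Failure of DDFG-IRLS and ABH-IRLS

Throughout this section, $j:=0$ for DDFG-IRLS and $j:=1$ for ABH-IRLS.

**Theorem IV.1 (False convergence).** Let $2\le k\le s$, $\gamma\in(0,1)$ and $c>0$, let $L$ be given by (I.1), and fix either algorithm. In each case below there exist

- a dimension $N$ and a matrix $\Phi$ with the NSP of order $s$ for $\gamma$,
- a $k$-sparse $x^*$ and a vector $\bar x\ne x^*$ with $\Phi\bar x=\Phi x^*=y$, and
- a nonempty open set $U\subset\mathbb R^N$,

such that every run with $x^0\in U$ satisfies
$$\epsilon_n>0\ \text{ for all }n,\qquad \epsilon_n+\|x^n-\bar x\|_1=O(7^{-n}).$$

1. $K$ is any prescribed integer with $K+k\ge L+j$.
2. $k\ge3$, and $K$ is any prescribed integer with $K+k\ge L+j+2$. In this case $0\in U$.
3. $k\ge3$ and $K=N/2$. In this case $0\in U$ and $\|\bar x\|_1\ge\|x^*\|_1/\gamma$.

The idea is as follows. Suppose that $x^n\to\bar x$ and $\|\bar x\|_1>\|x^*\|_1$. Since $\langle u^n,x^*\rangle\to\|\bar x\|_1$, at every late iteration some multiplier on $T$ exceeds one in magnitude. By (II.3), however, the long-run growth of an entry depends on the *geometric* mean of its multipliers. The same distinction between means is familiar in population dynamics [12]. We arrange for two groups of entries in $T$ to take turns having multipliers close to zero, so that neither group grows in the long run.

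### A. A planar oscillator

The alternation is driven by the vector field
$$f(\xi):=-(1+\xi_1)\binom10-\big(\xi_1+\xi_2+\beta|\xi_1|\big)\binom11 .$$
This is a piecewise linear Liénard system of a well-studied type [7]. We prove the properties that we need.

**Lemma IV.2 (Persistent oscillation).** There are constants $\beta,P,\rho>0$ and a compact set $\mathcal A\subset\mathbb R^2$ with nonempty interior such that every solution of $\dot\xi=f(\xi)$ with $\xi(0)\in\mathcal A$ has the following properties.

1. $\xi(P)\in\operatorname{int}\mathcal A$.
2. For each sign, $\pm(1+\xi_1)\ge\rho$ on some subinterval of $[0,P]$ of length $\rho$.

*Proof.* Write $\beta=3+\alpha$. In the coordinates $\omega_1=1+\xi_1$ and $\omega_2=\xi_1-\xi_2+2-\beta$, the system is
$$\dot\omega_1=\omega_2+\alpha\omega_1-2\beta(\omega_1-1)_+,\qquad\dot\omega_2=-\omega_1. \tag{IV.1}$$

Consider first the positively homogeneous system in which $(\omega_1-1)_+$ is replaced by $(\omega_1)_+$. For $\alpha=0$, the derivative of $|\omega|^2$ is $-12(\omega_1)_+^2$. A nonzero solution cannot have $\omega_1\le0$ throughout $[0,2\pi]$, since it would then make a full rotation. So the time-$2\pi$ map sends the unit circle into the open unit disc. By compactness and continuity, we can fix $\alpha>0$ and $\theta<1$ such that $|\omega(2\pi)|\le\theta|\omega(0)|$ for the homogeneous system.

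The two vector fields are globally Lipschitz and differ by at most $2\beta$. By Gronwall's inequality, solutions of (IV.1) satisfy $|\omega(2\pi)|\le\theta|\omega(0)|+C$ for a constant $C$. Choose $R_0>\max\{1,C/(1-\theta)\}$ and set
$$\mathcal A:=\{\xi:\ 1/2\le|\omega|\le R_0\}.$$
In the unit disc, the derivative of $|\omega|^2$ along (IV.1) is $2\alpha\omega_1^2$, and the zeros of $\omega_1$ along a nonzero solution are isolated. Hence a solution starting in $\mathcal A$ has $|\omega|>1/2$ at all positive times. It therefore lies in $\operatorname{int}\mathcal A$ at every positive multiple of $2\pi$, and it is bounded.

Along such a solution, $\omega_1$ takes both signs. Otherwise $\omega_2$ would be monotone and bounded, so $\omega_1$ would be integrable. Since $\omega_1$ and $\dot\omega_1$ are Lipschitz in time, both would tend to zero. Then $\omega_2\to0$ by (IV.1), contradicting $|\omega|>1/2$.

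By continuous dependence, each point of $\mathcal A$ has a neighborhood on which (2) holds with a common $\rho$ and a common $P\in2\pi\mathbb N$. Pass to a finite subcover, and take the largest $P$ and the smallest $\rho$. ∎

Fix a closed disc $\mathcal B$ whose interior contains all these solutions on $[0,P]$, and put $\mathcal D:=\mathcal B\times[-1,1]^2$.

### B. The matrices

As in [1], we specify $\Phi$ through its null space and use repeated rows. There are three parameters, chosen in this order: $G$ large, $\delta>0$ small, and an integer $M$ large. We always require $\delta\|\xi\|_\infty\le1/4$ on $\mathcal B$.

Let $a:=0$ in case (1) of the theorem, and $a:=1$ in cases (2) and (3). Set
$$k_+:=1,\qquad k_-:=k-a-1,\qquad\Lambda:=L-k_+-k_-,$$
$$N_0:=6L+2M^2+M+k_++k_-.$$
Then $k_\pm\ge1$, and $\Lambda>L/2$ because $L>2s$. Define $q:=K-a-j$ in cases (1) and (2), and $q:=N_0-a-2j$ in case (3). Put $N:=q+a+N_0$. In every case, for large $M$,
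$$K=q+a+j\qquad\text{and}\qquad q\ge\Lambda. \tag{IV.2}$$
As $M\to\infty$ we have $N/M^2\to\nu$, where $\nu=2$ in cases (1) and (2) and $\nu=4$ in case (3). Define
$$(e_0,\kappa):=\begin{cases}\big(\frac1{\nu L},\ 1\big)&\text{for DDFG-IRLS},\\[1mm]\big(\frac{c(4L-1)}{\nu L},\ -\frac1{4L-1}\big)&\text{for ABH-IRLS},\end{cases}\qquad b:=-\frac\beta\kappa .$$
These constants do not depend on $G$, $\delta$ or $M$.

For $z=(t,v_1,v_2,p_+,p_-)\in\mathbb R^5$, define the linear forms
$$Y_1:=\delta^3(t+v_1),\qquad Y_2:=\delta^2(bt+\delta v_1+\delta v_2),$$
$$H:=4t+\frac{b\delta^2}{e_0}Y_2,\qquad Z:=G(t+v_1)+4\Lambda(p_+-p_-).$$
The vector $x(z)\in\mathbb R^N$ consists of the following blocks. The entries within a block $I$ are equal, and their sum is $X_I(z)$.

| Blocks | Entries per block | Sum $X_I(z)$ |
|---|---|---|
| decoy | $q$ | $1-\frac18H-\frac{\Lambda}{2M}(p_++p_-)$ |
| first frame pair | $L$ | $t\pm\delta v_1$ |
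| second frame pair | $2L$ | $t\pm\delta v_2$ |
| two pads | $M^2$ | $Y_1$ and $Y_2$ |
| switch | $M$ | $Z/M$ |
| two signal blocks | $k_\pm$ | $k_\pm p_\pm/M$ |
| anchor (only if $a=1$) | $1$ | $R+\langle g,z-z^1\rangle$ |

The frame determines $\epsilon_n$, and the pads feed $\epsilon_n$ back into the least-squares step. Together they reproduce the oscillator. The switch transmits the sign of $1+\xi_1$ to the signal blocks. The anchor serves only to position the least-squares solution.

To specify the anchor, put $t_M:=1/(Mq)$, fix $\xi^1\in\operatorname{int}\mathcal A$, and let $z^1:=\frac12t_M(1,\xi^1,0,0)$. Let $Q(z)$ be half the sum of squares of all the other entries of $x(z)$. Set
$$R:=\Lambda^{-1}\max\{1,M^2/q\},\qquad g:=-\nabla Q(z^1)/R .$$
Since $\nabla Q(z^1)=O(1/q)$ as $M\to\infty$, we have $g=O(M^{-2})$. When $a=1$, the identity $\nabla Q(z^1)+Rg=0$ shows that
$$z^1=\operatorname*{argmin}_z\|x(z)\|_2. \tag{IV.3}$$

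Write $x(z)=\bar x+Az$. The frame and signal rows show that $A$ has rank 5. Let $\Phi$ be any $(N-5)\times N$ matrix with $\operatorname{Null}(\Phi)=\operatorname{rge}(A)$, and let $y:=\Phi\bar x$. The vector $\bar x$ is supported on the decoy and the anchor. The feasible vector
$$x^*:=x(0,0,0,M/\Lambda,M/\Lambda)$$
is supported on the signal blocks and the anchor, so it is $k$-sparse.

**Lemma IV.3 (Null space property).** If $\delta$ is small enough and then $M$ is large enough, $\Phi$ has the NSP of order $s$ for $\gamma$.

*Proof.* Since $s/L\le\gamma/(1+\gamma)$, it suffices to show that every entry of $h=Az$ has magnitude at most $\|h\|_1/L$. This is automatic in blocks with at least $L$ entries. It holds for the anchor when $M$ is large, because $g=O(M^{-2})$ and $|z|=O(M)\|h\|_1$. The decoy and the signal blocks remain.

Let $\Sigma:=\sum_{i,\pm}|t\pm\delta v_i|+|Z|/M$ be the $\ell_1$ norm of the frame and switch parts of $h$. The frame part alone is at least $4|t|$ and at least $2\delta|v_i|$. Hence $|H|\le2\Sigma$ for small $\delta$. For large $M$, we also have
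$$\frac{4\Lambda|p_+-p_-|}{M}\le\frac{|Z|+G|t+v_1|}{M}\le\Sigma .$$

Put $\bar p:=|p_++p_-|/(2M)$ and $d:=\Sigma/(4\Lambda)$. Each signal entry of $h$ has magnitude within $d$ of $\bar p$. The $\ell_1$ norm of the decoy part is within $\Lambda d$ of $\Lambda\bar p$. Since $q\ge\Lambda$, all signal and decoy entries have magnitude at most $\bar p+d$. Since $\Lambda+k_++k_-=L$ and $4\Lambda\ge2L$,
$$\|h\|_1\ge4\Lambda d+L(\bar p-d)\ge L(\bar p+d).\qquad∎$$

### C. One iteration

For $t>0$, write $z=t(1,\xi,\zeta)$ with $\xi\in\mathbb R^2$ and $\zeta=(\zeta_+,\zeta_-)$. We call $t$ the *scale* and $(\xi,\zeta)$ the *state* of $x(z)$. Apply (II.1) to $x=x(z)$ with $\epsilon=\phi(x)$, and write the result as $x(z')$, where
$$z'=\tfrac t8\hat z,\qquad\hat z=(\hat t,\hat v,\hat p).$$

**Lemma IV.4 (The limit $M\to\infty$).** Fix $G$ and $\delta$. The following limits are uniform over $(\xi,\zeta)\in\mathcal D$ and $0<t\le t_M$. First,
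$$\frac{M^2\epsilon}{t}\to e(\xi):=e_0(1+\kappa\delta|\xi_1|)+\frac{jc}{\nu}\big(|Y_1(1,\xi)|+|Y_2(1,\xi)|\big)>0. \tag{IV.4}$$
Second, $\hat z$ converges to the continuous function of $(\xi,\zeta)$ determined as follows. With $E_i:=(Y_i(1,\xi)^2+e(\xi)^2)^{1/2}$, the pair $(\hat t,\hat v)$ minimizes
$$\frac12\sum_{i,\pm}\frac{(\hat t\pm\delta\hat v_i)^2}{1\pm\delta\xi_i}+\frac12\sum_i\frac{Y_i(\hat t,\hat v)^2}{E_i}-H(\hat t,\hat v), \tag{IV.5}$$
and $\hat p$ solves
$$\hat p_\pm=\frac{4\Lambda}{k_\pm}|\zeta_\pm|(1\mp\psi),\qquad\psi:=\frac{Z(\hat z)}{\sqrt{Z(1,\xi,\zeta)^2+e(\xi)^2}} . \tag{IV.6}$$

*Proof.* For large $M$, the decoy and anchor entries are at least $1/(2q)$, while all other entries are $O(t)=O(1/(Mq))$. Among the latter, entries of the first frame pair are at least $3t/(4L)$. Entries of the second pair are positive and at most $5t/(8L)$. All remaining entries are $O(t/M)$. Therefore
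$$r_{q+a+1}(x)=\frac{t(1+\delta|\xi_1|)}L,$$
$$\sigma_{q+a+1}(x)=t\Big[4-\frac{1+\delta|\xi_1|}L+|Y_1(1,\xi)|+|Y_2(1,\xi)|+O(1/M)\Big].$$
Together with (IV.2), these give (IV.4).

The optimality condition for $z'$ is
$$\sum_I8u_I\nabla X_I=0,\qquad u_I=\frac{X_I(z')}{\sqrt{X_I(z)^2+|I|^2\epsilon^2}}, \tag{IV.7}$$
where $u_I$ is the common multiplier on block $I$. Each $8u_I$ is an affine function of $\hat z$. By (IV.4), these functions converge coefficientwise, and uniformly, to

- the constant $8$ for the decoy and the anchor,
- $(\hat t\pm\delta\hat v_i)/(1\pm\delta\xi_i)$ for the frame,
- $Y_i(\hat t,\hat v)/E_i$ for the pads, and
- $\psi$ for the switch.

For the signal blocks, $8u_\pm=\hat p_\pm/D_\pm$, where $D_\pm:=(\zeta_\pm^2+(M\epsilon/t)^2)^{1/2}$ is positive and tends uniformly to $|\zeta_\pm|$.

In the first three equations of (IV.7), the gradients of the switch and the anchor tend to zero. These equations therefore tend to the optimality conditions for (IV.5). Multiply the equation for $p_\pm$ by $MD_\pm$. Since $Mg\to0$, it tends to
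$$(-4\Lambda\pm4\Lambda\psi)|\zeta_\pm|+k_\pm\hat p_\pm=0,$$
which is (IV.6).

The limiting linear system is nonsingular. Indeed, (IV.5) is strictly convex and determines $(\hat t,\hat v)$. Substituting the first equation of (IV.6) into the second then gives a scalar equation for $\psi$, with coefficient
$$\sqrt{Z(1,\xi,\zeta)^2+e(\xi)^2}+16\Lambda^2\big(|\zeta_+|/k_++|\zeta_-|/k_-\big)>0 .$$
The limiting coefficients are continuous on the compact set $\mathcal D$. Uniform convergence of the coefficients therefore implies uniform convergence of the solutions. ∎

### D. A trapping region

In this subsection, $\hat z$ denotes the limit in Lemma IV.4. The limiting update of the state is
$$F(\xi,\zeta):=(\hat v,\hat p)/\hat t.$$

**Lemma IV.5 (Trapping).** There is a $G$ such that the following holds for all sufficiently small $\delta$. On $\mathcal D$, both $\hat t$ and $e/e_0$ lie in $[0.9,1.1]$. Moreover, there are $n_0\in\mathbb N$ and $\zeta_0>0$ such that $\mathcal C:=\mathcal A\times[-\zeta_0,\zeta_0]^2$ satisfies
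$$F^n(\mathcal C)\subset\operatorname{int}\mathcal D\quad(0\le n\le n_0),\qquad F^{n_0}(\mathcal C)\subset\operatorname{int}\mathcal C .$$

*Proof.* All estimates as $\delta\to0$ are uniform on $\mathcal B$.

*Step 1: The variable $\xi$ follows the oscillator.* The pair $(\hat t,\hat v)$ depends on neither $\zeta$ nor $G$. By (IV.4), $E_i=e_0(1+\kappa\delta|\xi_1|+O(\delta^2))$. Since $-b\kappa=\beta$,
$$\frac{Y_1(1,\xi)}{E_1}=\frac{\delta^3}{e_0}\big(1+\xi_1+O(\delta)\big),$$
$$\frac{Y_2(1,\xi)}{E_2}-\frac{b\delta^2}{e_0}=\frac{\delta^3}{e_0}\big(\xi_1+\xi_2+\beta|\xi_1|+O(\delta)\big).$$

Regard (IV.5) as a quadratic in $(\hat t,\delta\hat v)$. Its Hessian is $\operatorname{diag}(4,2,2)+O(\delta)$. At the point $(1,\delta\xi)$, the first sum has gradient $(4,0,0)$, which cancels the term $4\hat t$ in $H$. The full gradient there is
$$\frac{Y_1(1,\xi)}{E_1}\,\delta^2(\delta,1,0)+\Big(\frac{Y_2(1,\xi)}{E_2}-\frac{b\delta^2}{e_0}\Big)\delta^2(b,1,1)=\frac{\delta^5}{e_0}\big(O(1),\,-f(\xi)+O(\delta)\big).$$
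One Newton step gives the exact minimizer, so
$$\hat t=1+O(\delta^5),\qquad\hat v/\hat t=\xi+\mu\big(f(\xi)+O(\delta)\big),\qquad\mu:=\frac{\delta^4}{2e_0}. \tag{IV.8}$$
The bounds on $\hat t$ and $e/e_0$ follow from (IV.8) and (IV.4).

Formula (IV.8) is Euler's method with step $\mu$ for an $O(\delta)$ perturbation of the Lipschitz field $f$. Put $n_0:=\lceil P/\mu\rceil$. By the discrete Gronwall inequality, its $n$th iterate is within $O(\delta)$ of the exact solution at time $n\mu$, uniformly for $n\le n_0$ and for initial points in $\mathcal A$. For small $\delta$, Lemma IV.2 now gives three facts:

- The iterates up to $n_0$ lie in $\operatorname{int}\mathcal B$.
- Iterate $n_0$ lies in $\operatorname{int}\mathcal A$.
- For each sign, at least $\rho/(2\mu)$ of the iterates with $n<n_0$ satisfy $\pm(1+\xi_1)\ge\rho/2$.

*Step 2: The variable $\zeta$ contracts.* By (IV.6), the map $F$ multiplies $|\zeta_\pm|$ by the continuous factor
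$$\chi_\pm(\xi,\zeta):=\frac{4\Lambda|1\mp\psi|}{k_\pm\hat t}.$$
At $\zeta=0$ we have $\hat p=0$. There, as $\delta\to0$, $\psi$ tends uniformly to
$$\psi_G(\xi):=\frac{G(1+\xi_1)}{\sqrt{G^2(1+\xi_1)^2+e_0^2}}\in[-1,1].$$

Choose $\vartheta\in(0,1)$ with $(9\Lambda)^{2P}\vartheta^{\rho/2}\le1/4$. Choose $G$ so large that $4\Lambda(1\mp\psi_G)\le\vartheta/2$ wherever $\pm(1+\xi_1)\ge\rho/2$. Neither choice involves $\delta$.

For small $\delta$, we then have $\chi_\pm(\xi,0)\le9\Lambda$ on $\mathcal B$, and $\chi_\pm(\xi,0)\le\vartheta$ where $\pm(1+\xi_1)\ge\rho/2$. We may also assume $\mu\le1$ and $n_0\le2P/\mu$. Along any orbit starting in $\mathcal A\times\{0\}$, the product of the first $n_0$ factors $\chi_\pm$ is thus at most
$$(9\Lambda)^{2P/\mu}\,\vartheta^{\rho/(2\mu)}\le4^{-1/\mu}\le1/4 .$$

Fix such a $\delta$. By continuity and compactness, there is a $\zeta_0\in(0,1)$ such that, along every orbit starting in $\mathcal C$, we have $\|\zeta\|_\infty<1$ up to iterate $n_0$, and both products are at most $1/2$. After $n_0$ steps, $\|\zeta\|_\infty\le\zeta_0/2$. Together with Step 1, this proves the lemma. ∎

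### E. Proof of Theorem IV.1

Fix $G$ and $\delta$ as in Lemmas IV.3 and IV.5. Call $(x,\epsilon)$ *trapped* if $x$ has scale in $(0,t_M)$, its state lies in $\operatorname{int}\mathcal C$, and $\epsilon=\phi(x)$.

The map $F$ is uniformly continuous on $\mathcal D$, the set $\mathcal C$ is compact, and $n_0$ is fixed. So the inclusions in Lemma IV.5 remain valid if a sufficiently small error is added at each of the $n_0$ steps. By Lemma IV.4, for large $M$ every step taken from a state in $\mathcal D$, with $0<t\le t_M$ and $\epsilon=\phi(x)$, is within this tolerance. It also satisfies
$$\frac19<\frac{t'}t<\frac17,\qquad0.8\,e_0<\frac{M^2\phi(x)}t<1.2\,e_0 . \tag{IV.9}$$

If the new state is again in $\mathcal D$, then (IV.9) gives $0<\phi(x(z'))<\phi(x)$. The update (II.2) therefore selects $\phi(x(z'))$, and the argument can be repeated. By induction, a trapped pair is followed by $n_0$ steps with states in $\mathcal D$ that end in another trapped pair. This continues forever, and the scale shrinks by a factor of at least 7 at each step. Since $x^n-\bar x$ and $\epsilon_n$ are bounded by a constant times the scale,
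$$\epsilon_n>0,\qquad\epsilon_n+\|x^n-\bar x\|_1=O(7^{-n}).$$

Let $U$ be the set of $x^0$ for which, for some $n\ge1$, the pair $(x^n,\epsilon_n)$ is trapped and $\phi(x^n)<\epsilon_{n-1}$. This set is open, because finitely many steps with positive smoothing depend continuously on $x^0$. It remains to show that $U$ is nonempty.

In cases (2) and (3), the start $x^0=0$ gives $x^1=x(z^1)$ by (IV.3). For large $M$ we have $\phi(x^1)<1=\epsilon_0$, so $0\in U$. In case (3), moreover, $R=1/\Lambda$, and as $M\to\infty$,
$$\frac{\|\bar x\|_1}{\|x^*\|_1}\to\frac{1+1/\Lambda}{k/\Lambda}=\frac{L-k+2}k>\frac1\gamma .$$

In case (1), start from any trapped pair $(x^0,\phi(x^0))$. The iteration is positively homogeneous in $(y,x,\epsilon)$. Multiplying $y$, $\bar x$, $x^*$, $x^0$ and $t_M$ by $1/\phi(x^0)$ makes the initial smoothing parameter equal to one. The rescaled starting point belongs to $U$, with $n=n_0$. ∎

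**Remark IV.6 (Clipped weights).** The method of [11] has $c=1$ and uses $\max\{|x_i|,\epsilon\}$ in place of $\sqrt{x_i^2+\epsilon^2}$. The proof applies with this replacement throughout. The block formula (IV.7) uses only homogeneity, and $E_i=e(\xi)$ for small $\delta$. The function $\psi_G$ still lies in $[-1,1]$ and tends to $\operatorname{sign}(1+\xi_1)$, uniformly where $|1+\xi_1|\ge\rho/2$. Hence cases (2) and (3) also hold for that method with its default uniform initial weights.

**Remark IV.7 (Perturbations).** False convergence does not depend on the rows being exactly repeated. Fix $M$ and $\bar x$, let $S$ be the support of $\bar x$, and perturb $A$ slightly, adjusting $\Phi$ and $y=\Phi\bar x$ accordingly. The entries on $S$ remain the largest, so $\phi(x)/t$ is positive, independent of $t$, and continuous in $(A,\xi,\zeta)$. The normal equations for $\hat z$ therefore extend continuously to $t=0$. They are nonsingular there, since the rows outside $S$ have rank 5. By compactness of $[0,t_M]\times\mathcal D$, the strict inequalities in the proof persist. Thus the iterates still converge to $\bar x$, which is still not an $\ell_1$ minimizer.

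## V. A Safeguard

The failure is invisible in $\epsilon_n$ and in the step lengths, but it shows in the multipliers, which cost almost nothing to compute. Reducing the smoothing only after an accuracy test is a familiar device; see [3] and, for a related rule, [15]. Here a natural test is dual feasibility.

**Proposition V.1 (A multiplier test).** In (II.1), choose any $\epsilon_{n+1}\in(0,\epsilon_n/2]$ when $\|u^n\|_\infty\le1$, and set $\epsilon_{n+1}=\epsilon_n$ otherwise. For every $\Phi$, every $y\in\operatorname{rge}(\Phi)$ and every $x^0$, all cluster points of $\{x^n\}$ solve (BP).

*Proof.* If the test were passed only finitely often, Lemma III.2 would give $x^n\to x^\epsilon$ with $\epsilon>0$. Then
$$|u_i^n|\to\frac{|x_i^\epsilon|}{\sqrt{(x_i^\epsilon)^2+\epsilon^2}}<1$$
for all $i$, a contradiction. So $\epsilon_n\to0$, and $\|x^n\|_1$ and $J(x^n,\epsilon_n)$ have a common limit $J_\infty$.

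Let $\tilde x$ solve (BP). Whenever the test is passed, the Cauchy–Schwarz inequality gives
$$\|x^{n+1}\|_1^2\le J(x^n,\epsilon_n)\langle u^n,x^{n+1}\rangle=J(x^n,\epsilon_n)\langle u^n,\tilde x\rangle\le J(x^n,\epsilon_n)\|\tilde x\|_1 .$$
Hence $J_\infty\le\|\tilde x\|_1$. ∎

We make no claim about the rate of this variant.

## VI. Discussion

The rule of [1] prevents stalling for every $K\ge k$, but stalling is not the only way in which IRLS can fail. For $k\ge2$, the DDFG rule admits false convergence exactly when $K+k\ge L$. For the ABH rule, false convergence is impossible when $K+k<L$ and possible when $K+k>L$. We have not decided the single case $K+k=L$, because our construction needs the ABH rule to discard one frame entry.

The choice $K=N/2$ is justified for generic data by Theorem III.4. By Theorem IV.1, however, no NSP of fixed order and constant makes it safe for all 3-sparse vectors. Our results concern exact arithmetic, and the dimensions produced by the limiting argument are very large. It would be interesting to find the smallest dimension in which false convergence occurs.

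## References

[1] A. Aravkin, J. V. Burke and D. He. IRLS for sparse recovery revisited: examples of failure and a remedy. arXiv:1910.07095, 2019.

[2] A. Beck. On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes. *SIAM J. Optim.*, 25, 2015.

[3] J. V. Burke, F. E. Curtis, H. Wang and J. Wang. Iterative reweighted linear least squares for exact penalty subproblems on product sets. *SIAM J. Optim.*, 25, 2015.

[4] A. Cohen, W. Dahmen and R. DeVore. Compressed sensing and best $k$-term approximation. *J. Amer. Math. Soc.*, 22, 2009.

[5] I. Daubechies, R. DeVore, M. Fornasier and C. S. Güntürk. Iteratively reweighted least squares minimization for sparse recovery. *Comm. Pure Appl. Math.*, 63, 2010.

[6] D. L. Donoho and M. Elad. Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization. *Proc. Natl. Acad. Sci. USA*, 100, 2003.

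[7] E. Freire, E. Ponce, F. Rodrigo and F. Torres. Bifurcation sets of continuous piecewise linear systems with two zones. *Int. J. Bifurcation and Chaos*, 8, 1998.

[8] S. Krämer. Asymptotic log-det rank minimization via (alternating) iteratively reweighted least squares. arXiv:2106.14644, 2021.

[9] H. W. Kuhn. A note on Fermat's problem. *Math. Programming*, 4, 1973.

[10] C. Kümmerle, T. Masak and D. Stöger. Tight majorizations and convergence rates of nuclear norm minimization IRLS. arXiv:2608.23765, 2026.

[11] C. Kümmerle, C. Mayrink Verdun and D. Stöger. Iteratively reweighted least squares for basis pursuit with global linear convergence rate. *NeurIPS*, 2021. arXiv:2012.12250.

[12] R. C. Lewontin and D. Cohen. On population growth in a randomly varying environment. *Proc. Natl. Acad. Sci. USA*, 62, 1969.

[13] L. Peng, C. Kümmerle and R. Vidal. Global linear and local superlinear convergence of IRLS for non-smooth robust regression. *NeurIPS*, 2022. arXiv:2208.11846.

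[14] D. Straszak and N. K. Vishnoi. IRLS and slime mold: equivalence and convergence. arXiv:1601.02712, 2016.

[15] S. Voronin and I. Daubechies. An iteratively reweighted least squares algorithm for sparse regularization. arXiv:1511.08970, 2015.
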